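# A strongly polynomial algorithm for local minima of indefinite quadratic nonseparable resource allocation problems with generalized bound constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the allocation of one resource over activities that are partitioned into disjoint subsets, with a quadratic cost and bounds on every activity and on every subset total. Schoot Uiterkamp, Gerards and Hurink solved this problem when all activity costs and the overall objective are strictly convex. We drop both assumptions. Global minimization is then NP-hard, but we show that an exact local minimum can be computed in strongly polynomial time, also for degenerate instances. This extends the tractability of the indefinite quadratic knapsack problem, due to Vavasis, to nonseparable objectives with any number of subsets. Our approach replaces each subset by a univariate surrogate cost. The surrogate can have exponentially many breakpoints, but it has a short description that we can search efficiently.

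## 1 Introduction

In a resource allocation problem, an amount $R$ must be divided over $n$ activities at minimum cost. The basic quadratic model is

$$\text{QRAP}:\quad \min\ \sum_{i=1}^n\left(\tfrac12a_ix_i^2+b_ix_i\right)\quad\text{s.t.}\quad\sum_{i=1}^nx_i=R,\quad l\le x\le u .$$

Schoot Uiterkamp, Gerards and Hurink [12] introduced an extension in which the activities are partitioned into subsets $\mathcal N_1,\dots,\mathcal N_m$:

$$\begin{aligned}\text{QRAP-NonSep-GBC}:\quad\min\ &\sum_{j=1}^m W_j\Big(\sum_{i\in\mathcal N_j}x_i\Big)+\sum_{i=1}^n\left(\tfrac12a_ix_i^2+b_ix_i\right)\\ \text{s.t. }&\sum_{i=1}^nx_i=R,\qquad L_j\le\sum_{i\in\mathcal N_j}x_i\le U_j\ \ (1\le j\le m),\qquad l\le x\le u.\end{aligned}$$

They take $W_j(y)=\frac12w_jy^2$ and give $O(n\log n)$ algorithms for instances with $a>0$ and

$$1+w_j\sum_{i\in\mathcal N_j}1/a_i>0\quad\text{for all }j.\tag{1}$$

They ask how far the class of nonseparable problems with strongly polynomial algorithms can be enlarged.

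In this article, all $a_i$ and $w_j$ are arbitrary. We even allow each $W_j$ to be any continuous piecewise quadratic function, listed explicitly, with $P$ pieces in total. All data are rational and all bounds are finite. Global minimization is NP-hard already for QRAP [11], so we look for a *local minimum*: a feasible point that is optimal in some neighborhood of itself.

For general quadratic programs this task is hard as well. Ahmadi and Zhang [2] proved that finding a local minimum over a polytope is NP-hard, and called for classes in which it is easier than global minimization. Even finding a Karush-Kuhn-Tucker (KKT) point over a box is CLS-complete [5].

The closest positive results concern QRAP. Moré and Vavasis [10] find a local minimum of strictly concave instances in polynomial time, and Vavasis [13] handles indefinite instances in $O(n(\log n)^2)$ time. Recent algorithms find a local minimum when the Hessian has at most one negative eigenvalue on the feasible directions [14], and a global minimum over a box when the interaction graph is a forest [4]. None of these results covers QRAP-NonSep-GBC. It has arbitrarily many constraints and negative eigenvalues, and its interaction graph contains large cliques. We know of no earlier polynomial-time algorithm even for its KKT points.

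Our main result (Theorem 1) is that a local minimum of every feasible instance can be found in strongly polynomial time.

Several ingredients come from earlier work. We aggregate the convex activities through their common multiplier, as in [13]. Removing the highest marginal costs first is related to lexicographically optimal bases [6]. It also draws on an idea from congestion games, namely that only the order of the marginal costs matters for local optimality [7, 1]. Finally, we use Megiddo's parametric search [9].

The article is organized as follows. Section 2 motivates the problem and shows why breakpoints cannot be enumerated. Section 3 reduces the problem to a separable one, and Section 4 develops a search method for it. Section 5 gives the algorithm, and Section 6 concludes. The longer proofs are in the appendix.

Our contributions are the following:

1. We construct for each subset a surrogate for its optimal value function that preserves local minimality in the direction we need (Lemma 3).
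2. We show how to query this surrogate without listing its breakpoints (Lemma 4).
3. We give a breakpoint search that needs only these queries and no monotonicity of the marginal costs. It yields an exact local minimum of QRAP-NonSep-GBC in strongly polynomial time.

## 2 Motivation

### 2.1 Nonconvex costs in three-phase charging

In the application of [12], a subset is a time interval, and its activities are the phases from which an electric vehicle draws power. Penalizing unbalance between the phases makes $w_j$ negative, but (1) continues to hold. Other effects need not respect convexity. A volume discount on the consumption in an interval lowers $w_j$ further. A converter that is more efficient at high power contributes a concave term, which lowers $a_i$. The same structure arises whenever units with economies of scale are grouped into sites, each with its own cost and capacity.

### 2.2 Why breakpoints cannot be enumerated

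In the convex case, the optimal allocation within a subset is a piecewise affine function of the subset total $y$, with few pieces. In the nonconvex case it is NP-hard to compute. Replacing it by a local solution does not restore a short list of pieces.

To see this, give activity $k\in\{1,\dots,n\}$ the interval $[0,4^k]$ and the cost $\frac12x_k(4^k-x_k)$. Let $y=\sum_{k\in S}4^k$ for some set $S$, and consider a KKT point with multiplier $t$.

Suppose that $n\notin S$ and $x_n>0$. Then $t\ge 4^n/2-y>4^n/6$, which exceeds every marginal cost of the other activities. These are therefore at their upper bounds, and the total exceeds $y$, a contradiction. Hence $x_n=0$. By symmetry, $x_n=4^n$ if $n\in S$. By induction, the only KKT point is the vertex of the box that corresponds to $S$.

A line segment contains at most two vertices of the box. Thus every piecewise affine selection of KKT points has at least $2^{n-1}$ pieces.

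## 3 Analysis

We remove activities with $l_i=u_i$ and intersect each $[L_j,U_j]$ with $[\sum_{\mathcal N_j}l_i,\sum_{\mathcal N_j}u_i]$. The instance is feasible exactly when these intervals are nonempty and $\sum_jL_j\le R\le\sum_jU_j$. We assume this from now on.

### 3.1 Local minima of separable problems

A *profile* is a function $g$ on an interval $[L,U]$ that is affine between finitely many breakpoints. It may jump, and we ignore its values at the breakpoints. We write $g^-(y),g^+(y)$ for its one-sided limits and $\kappa^-(y),\kappa^+(y)$ for its one-sided slopes. By convention, $g^-(L)=-\infty$ and $g^+(U)=+\infty$. For a *level* $t\in\mathbb R$, define

$$p(y,t)=\begin{cases}0&g^+(y)\ne t,\\ 1/\kappa^+(y)&g^+(y)=t,\ \kappa^+(y)>0,\\ \infty&g^+(y)=t,\ \kappa^+(y)\le0.\end{cases}$$

Define $q(y,t)$ in the same way from $g^-$ and $\kappa^-$. Profiles $g_1,\dots,g_m$ give the separable problem

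$$\text{SEP}:\quad\min\ \sum_j\int_{L_j}^{y_j}g_j\quad\text{s.t.}\quad\sum_jy_j=R,\quad L\le y\le U .$$

In the next lemma, all quantities with index $j$ are evaluated at $y_j$.

**Lemma 1.** *A feasible $y$ is a local minimum of SEP if the following conditions hold.*

- **(C0)** *$g_j^-\le g_i^+$ for all $i\neq j$.*
- **(C1)** *If $y_j>L_j$ and $\kappa_j^-<0$, then $\sum_{i\ne j}p_i(g_j^-)\le1/|\kappa_j^-|$.*
- **(C2)** *If $y_i<U_i$ and $\kappa_i^+<0$, then $\sum_{j\ne i}q_j(g_i^+)\le1/|\kappa_i^+|$.*

*Proof.* We use the following theorem [8, 3]. A point is a local minimum of a quadratic function over a polyhedron if and only if the linear term of the expansion is nonnegative in every feasible direction, and the quadratic term is nonnegative whenever the linear term vanishes. We apply it in each orthant around $y$.

For a feasible direction $d\ne0$, call $j$ a *giver* if $d_j<0$ and a *receiver* if $d_j>0$. Let $\delta$ be the total amount transferred. By (C0), the linear term is nonnegative. It vanishes only if $g_j^-=g_i^+$ for all givers $j$ and receivers $i$.

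In that case, suppose that some giver has a negative slope, and let $-\kappa$ be the smallest such slope. By (C1) and the Cauchy-Schwarz inequality, the receivers contribute $\sum_i\kappa_i^+d_i^2\ge\kappa\delta^2$. The givers contribute at least $-\kappa\delta^2$. A receiver with a negative slope is treated symmetrically, using (C2). If no slope is negative, there is nothing to prove. ∎

Conditions (C1) and (C2) are one-sided, local versions of (1).

We call $j$ a *stable giver* at $y$ if (C0) and (C1) hold for this $j$, and $\kappa_j^-+\kappa_i^+\ge0$ for all $i\ne j$ with $g_i^+=g_j^-$. Note that (C2) holds for $i$ if the only $j\ne i$ with $g_j^-=g_i^+$ is a stable giver.

### 3.2 A multiplier for one subset

Fix a subset, and let $f(x)$ be the sum of its activity costs. The marginal cost of activity $i$ is $a_ix_i+b_i$. We call $i$ *convex*, *linear* or *concave* according as $a_i>0$, $a_i=0$ or $a_i<0$. For a convex activity, let $x_i[t]$ be the projection of $(t-b_i)/a_i$ onto $[l_i,u_i]$. For every other activity $k$, put

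$$d_k=u_k-l_k,\qquad\beta_k=a_kl_k+b_k,\qquad c_k=1/|a_k|\in(0,\infty].$$

Number these activities $1,\dots,K$ by nonincreasing $\beta_k$, with ties ordered by nonincreasing $c_k$. Let $\beta_0$ be larger, and $\beta_{K+1}$ smaller, than all marginal costs on the box. Define

$$C(t)=\sum_{i\text{ convex}}x_i[t]+\sum_{k=1}^Kl_k,\qquad \omega_k(t)=\begin{cases}d_k-c_k(\beta_k-t)&a_k<0,\\-\infty&a_k=0.\end{cases}$$

We write $C^-(t)$ and $C^+(t)$ for the one-sided derivatives of $C$. A concave activity $k$ has marginal cost $t$ at the point $u_k-\omega_k(t)$.

**Algorithm 1** (sweep for a total $y\in[\sum l_i,\sum u_i]$). Initially, the activities $1,\dots,K$ are *full*. The *slack* is $\sigma(t)=C(t)+\sum_{k\text{ full}}d_k-y$. Lower $t$ continuously from $\beta_0$, and do the following at every level.

1. If $\sigma(t)=0$, stop.
2. Scan the full activities $k$ with $\beta_k\ge t$ by nonincreasing $c_k$, breaking ties by index.
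   - If $\beta_k=t$ and $\sigma(t)>d_k$, make $k$ *empty* and update $\sigma$.
   - Otherwise, if $\sigma(t')>\omega_k(t')$ for all $t'$ slightly below $t$, stop with *master* $k$.

Let $\lambda(y)=\tau$ be the level at which the sweep stops. The output $x(y)$ puts convex activities at $x_i[\tau]$, empty ones at $l_k$, the master at $u_k-\sigma(\tau)$, and the other full ones at $u_k$.

All tests are piecewise affine in $t$. The sweep stops above $\beta_{K+1}$: at that level, either $\sigma\le0$ or some full activity has $\omega_k<0$. The slack is continuous except for the drops caused by emptying, and these leave it positive. This gives three facts.

- **(F1)** We have $\sigma\ge0$ throughout. If $k$ stays full at level $\beta_k$ and is not the master there, then $k$ is concave and $\sigma(t)\le\omega_k(t)$ from then on.
- **(F2)** A concave master $k$ satisfies $\sigma(\tau)=\omega_k(\tau)$ and $c_k>C^-(\tau)$. If $\beta_k=\tau$, then $x_k=l_k$. If $\beta_k>\tau$, then nothing was emptied at level $\tau$, since that would give $\sigma(\tau)<\omega_k(\tau)$.
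- **(F3)** The output lies in the box and has total $y$. Activities above their lower bound have marginal cost at most $\tau$. Activities below their upper bound have marginal cost at least $\tau$.

The decisions to empty an activity depend on a single number. Put $D_h=\sum_{k>h}d_k$, $\theta_k=C(\beta_k)+D_k$, $\zeta_0(y)=y$, and

$$\zeta_k(y)=\begin{cases}\zeta_{k-1}(y)&\text{if }\zeta_{k-1}(y)<\theta_k,\\ \zeta_{k-1}(y)-d_k&\text{otherwise.}\end{cases}\tag{2}$$

In the second case we say that $y$ *keeps* $k$. By induction, the slack after the decisions on $1,\dots,h$ is $C(t)+D_h-\zeta_h(y)$, and $k$ stays full exactly when $y$ keeps it. For $0\le h\le K$ and $1\le k\le h$, define

$$\begin{aligned}E_{h,0}(\zeta)&=\sup\{t\in[\beta_{h+1},\beta_h]:C(t)+D_h-\zeta\le0\},\\ E_{h,k}(\zeta)&=\sup\{t\in[\beta_{h+1},\beta_h]:C(t)+D_h-\zeta>\omega_k(t)\},\end{aligned}$$

where $\sup\emptyset=-\infty$. Each of these functions is a generalized inverse of an explicit piecewise affine function. It therefore has $O(n)$ pieces, which we can list.

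**Lemma 2.** *For all but finitely many $y$,*

$$\lambda(y)=\max\{E_{h,k}(\zeta_h(y)):\ 0\le h\le K,\text{ and }k=0\text{ or }y\text{ keeps }k\le h\}.\tag{3}$$

*In particular, $\lambda$ is a profile.*

*Proof.* By Step 1 and (F1), the sweep cannot pass below a level at which one of the defining inequalities holds. This proves "$\ge$".

Conversely, a stop in Step 1 is recorded by some $E_{h,0}$, and a linear master $k$ is recorded by $E_{k,k}=\beta_k$. A concave master $k$ is recorded by some $E_{h,k}$, unless $\tau\in\{\beta_1,\dots,\beta_K\}$. In that case the equation $\sigma(\tau)=\omega_k(\tau)$ leaves finitely many values of $y$. ∎

### 3.3 Elimination of the activities

The primitive of $\lambda$ is our surrogate cost. In general it differs both from the optimal value function and from $f(x(y))$, and $x(y)$ is discontinuous. Nevertheless, the surrogate bounds every local change in cost from below.

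**Lemma 3.** *For every $y$, and every $x'$ in the box that is sufficiently close to $x(y)$,*

$$f(x')-f(x(y))\ \ge\ \int_y^{\sum_ix_i'}\lambda .$$

*Proof.* See Appendix A.1. ∎

Let $\lambda_j$ and $x^j$ be the results of Algorithm 1 for $\mathcal N_j$. From now on, SEP refers to the profiles $g_j=\lambda_j+W_j'$ on $[L_j,U_j]$.

**Corollary 1.** *If $y$ is a local minimum of SEP, then $(x^1(y_1),\dots,x^m(y_m))$ is a local minimum of QRAP-NonSep-GBC.*

*Proof.* Let $x'$ be a nearby feasible point, with subset totals $y'$. By Lemma 3, the objective changes by at least $\sum_j\int_{y_j}^{y_j'}g_j\ge0$. ∎

## 4 Solution approach

### 4.1 Outline

We solve SEP by lowering upper bounds on the totals. A *cap* is a vector $r$ with $L\le r\le U$ and slack $\sigma=\sum_jr_j-R\ge0$. For a cap, define

$$v_j=r_j-\sigma=R-\sum_{i\ne j}r_i,\qquad I_j=\big(\max(L_j,v_j),\,r_j\big).$$

We call the open interval $I_j$ the *range* of $j$. Lowering the cap shrinks all ranges. The *corner* $z^j$ is obtained from $r$ by replacing $r_j$ with $v_j$. It does not depend on $r_j$.

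A cap is *safe at level $t$* if $\sigma>0$ and the following hold for all $j$.

- **(S1)** $g_j\le t$ on $I_j$.
- **(S2)** Either $r_j=U_j$, or $g_j>t$ immediately to the right of $r_j$.
- **(S3)** If $v_j>L_j$, then $j$ is a stable giver at $z^j$.

Safety does not refer to the way in which a cap was obtained. This allows us to skip exponentially many breakpoints. We choose a simple family of caps, find a level at which it ceases to be safe, and repair it there. Each repair either finds a local minimum or advances a binary search in one of the profiles.

### 4.2 Computational aspects

#### 4.2.1 Querying a profile

Put $\eta(y,t)=1/|\kappa^+(y)|\in(0,\infty]$ if $g^+(y)=t$, and $\eta(y,t)=0$ otherwise. The *width* of $y$ at level $t$ is $q(y,t)+\eta(y,t)$.

For an open interval $I$ with $\mu=\sup_Ig$, a *peak* is a point $y\in I$ with $g^-(y)=\mu$ or $g^+(y)=\mu$. Its width is measured at level $\mu$.

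**Lemma 4.** *The following hold for each $g_j$.*

1. *There is a binary tree of depth $O(n+\log P)$ that recursively splits $[L_j,U_j]$ into intervals, such that $g_j$ is affine on each leaf. Any path of the tree, including the formula on its leaf, can be generated in strongly polynomial time.*
2. *The slopes of $g_j$ take $O(Pn^2)$ distinct values.*
3. *Given an open interval $I$, we can compute $\sup_Ig_j$ in strongly polynomial time. We can also compute the leftmost peak of maximum width, whenever such a peak exists.*

*Proof.* See Appendix A.2. ∎

#### 4.2.2 Passing one level

Many peaks can lie at the same level. Cutting them off in an arbitrary order can end at a point that is not a local minimum. We avoid this by cutting the widest peak first.

**Lemma 5.** *Let $r(t)$ be affine in $t$ and safe at level $t$ for all $t$ slightly above $\mu$. In strongly polynomial time, we can find either*

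- *a local minimum of SEP, or*
- *a cap $r\le r(\mu)$ with positive slack and a vector $q\ge0$ such that $r-(\mu-t)q$ is safe at level $t$ for all $t$ slightly below $\mu$.*

*Proof.* See Appendix A.3. ∎

We call an output $(r,q,\mu)$ of the second kind a *state*.

#### 4.2.3 Finding the next level

Consider a state $(r,q,\mu_0)$. If the range $I_j$ of $r$ is nonempty, its *node* is the deepest node of the tree of Lemma 4 whose interval contains $I_j$. We choose a *pivot* $\pi_j$ as follows.

- If $I_j$ is empty, then $\pi_j=L_j$.
- If the node is not a leaf, then $\pi_j$ is its splitting point, which lies in $I_j$.
- If the node is a leaf, then $\pi_j$ is its left end when $g_j$ is strictly increasing on it, and its right end otherwise.

Define

$$\rho_j(t)=\sup\{y\in[\pi_j,U_j]:g_j\le t\text{ on }(\pi_j,y)\}.$$

This function is piecewise affine and nondecreasing in $t$. If $\sum_j\rho_j(t)\le R$, we regard $\rho(t)$ as unsafe.

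**Lemma 6.** *Let $(r',q',\mu)$ be a state with $r'\le r$. Suppose that the ranges of $j$ under $r$ and $r'$ are both empty or have the same node. Then $r_j'-(\mu-t)q_j'=\rho_j(t)$ for all $t$ slightly below $\mu$.*

*Proof.* Write $y=r_j'-(\mu-t)q_j'$. By (S2), it suffices to show that $\pi_j\le y$ and $g_j\le t$ on $(\pi_j,y)$.

If both ranges are empty, then $y=L_j=\pi_j$. If the node is not a leaf, then $\pi_j$ lies in the range at level $t$, and (S1) applies. On an increasing leaf, the claim follows from (S1) and monotonicity. On any other leaf, (S1) and (S2) prevent $y$ from being an interior point, so $y=\pi_j$. ∎

**Lemma 7.** *In strongly polynomial time, we can find a level $\mu<\mu_0$ such that $\rho(t)$ is safe for $t$ slightly above $\mu$ and unsafe for $t$ slightly below $\mu$.*

*Proof.* By Lemma 6, applied to the state itself, $\rho(t)$ is safe slightly below $\mu_0$. It is unsafe when $t$ lies below all profile values. Indeed, (S1) would then force all ranges to be empty, so $\rho(t)=L$ and the slack would not be positive.

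For a given $t$, we test safety as follows. We find $\rho_j(t)$ by descending the tree and comparing $t$ with the suprema of $g_j$ between $\pi_j$ and the splitting points. In the same way we find

$$\ell_j(t)=\inf\{y\in[L_j,\pi_j]:g_j\le t\text{ on }(y,\pi_j)\}.$$

Given positive slack, (S1) is equivalent to $\max(L_j,v_j)\ge\ell_j(t)$, and (S2) holds by definition. For (S3), we locate $v_j$ and the $\rho_i(t)$ in the trees and read off the limits and slopes. Every branching of this test is a sign test of an affine function of $t$. We can therefore also run it immediately above or below a given level.

We now apply parametric search [9]. Maintain $\mu_1<\mu_2$ such that $\rho$ is unsafe slightly above $\mu_1$ and safe slightly below $\mu_2$. Run the test symbolically for $t\in(\mu_1,\mu_2)$. If a tested function changes sign at some $\theta$ in this interval, evaluate safety on both sides of $\theta$.

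- If $\rho$ is safe above $\theta$ and unsafe below it, return $\theta$.
- If $\rho$ is unsafe above $\theta$, put $\mu_1=\theta$.
- Otherwise, put $\mu_2=\theta$.

The symbolic run cannot finish without returning, because its answer would then be constant on $(\mu_1,\mu_2)$. ∎

## 5 An algorithm for Problem QRAP-NonSep-GBC

### 5.1 The algorithm and its complexity

**Algorithm 2.**

1. If $R=\sum_jU_j$, put $y=U$ and go to Step 4. Otherwise, start with the state $(U,0,\mu_0)$, where $\mu_0$ exceeds all profile values.
2. Choose pivots for the current state, and find $\mu$ by Lemma 7.
3. Apply Lemma 5 to $\rho$ at $\mu$. If it returns a state, go to Step 2. Otherwise, it returns a local minimum $y$ of SEP.
4. Return $(x^1(y_1),\dots,x^m(y_m))$, computed by Algorithm 1.

**Theorem 1.** *Consider a feasible instance of QRAP-NonSep-GBC with disjoint subsets, finite bounds, rational data, coefficients $a_i$ of arbitrary sign, and continuous piecewise quadratic functions $W_j$ with $P$ pieces in total. Algorithm 2 returns an exact local minimum. Its number of arithmetic operations and comparisons is polynomial in $n+P$, and all intermediate numbers have size polynomial in the input size.*

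*Proof.* The initial triple is a state, since $g_i^+(U_i)=+\infty$ for all $i$. Correctness then follows from Lemma 5 and Corollary 1.

Suppose that Step 3 turns the state $(r,q,\mu_0)$ into $(r',q',\mu)$. Then $r'\le r$, because $\rho$ is nondecreasing. Slightly below $\mu$, the cap $r'-(\mu-t)q'$ is safe and $\rho(t)$ is not, so the two differ in some coordinate $j$. By Lemma 6, the range of $j$ has either become empty or moved to a deeper node. Hence there are $O(m(n+\log P))$ rounds.

Each round takes polynomially many operations by Lemmas 5 and 7. So does Algorithm 1: between consecutive breakpoints of $C$ and levels $\beta_k$, it only compares $O(n)$ affine functions.

It remains to bound the sizes of the numbers. Tree endpoints and leaf formulas are computed directly from the input and have polynomial size. All pivots are tree endpoints. Thus each $\rho_j(t)$ is locally either a tree endpoint or the inverse of a leaf formula, and $\mu$ is the root of an affine function formed from $O(m)$ such expressions. In Lemma 5, every cut except a final one is made at a tree endpoint. The sizes therefore do not grow from round to round. ∎

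### 5.2 A related box-constrained problem

Theorem 1 also covers Hessians that consist of a diagonal, one factor per block, and a common factor built from the block factors.

**Corollary 2.** *Let $Q=D+\sum_{j=1}^mw_js_js_j^\top+w_0ss^\top$ be given in this form. Here $D$ is diagonal, the vectors $s_j$ have disjoint supports, $s$ is a linear combination of them, and all signs are arbitrary. Then a local minimum of $\frac12x^\top Qx+b^\top x$ over a bounded box can be computed in strongly polynomial time.*

*Proof.* Coordinates outside all supports, and blocks that do not occur in $s$, form independent problems of the same kind with $w_0=0$ and a single block. On the remaining coordinates, rescale the variables so that $s$ is the all-ones vector. Add an activity $x_0$ in a subset of its own, with cost $\frac12w_0x_0^2$ and redundant bounds, and impose $x_0+\sum_ix_i=0$. ∎

## 6 Concluding remarks

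For the model of [12], convexity is not needed to find a local minimum in strongly polynomial time. Its role is taken over by the local inequality of Lemma 3 and by the one-dimensional recursion (2).

The result has two limitations. The degree of the running time is high, and we have made no attempt to reduce it. Moreover, we give no guarantee on the objective value of the local minimum that is found.

The authors of [12] also propose laminar families of subsets. Our proof does not extend to deeper families, because it would require an analogue of Lemmas 3 and 4 for the output of Algorithm 2 as a function of $R$. We leave the complexity of local minimization for such families open.

## A Proofs of Lemmas 3-5

### A.1 Proof of Lemma 3

Fix $y$, and write $x=x(y)$ and $\tau=\lambda(y)$. Let $\sigma$ be the slack in the sweep for $y$. Throughout, $\varepsilon>0$ is sufficiently small. We first compare this sweep with the sweeps for $y\pm\varepsilon$, omitting a side that lies outside the domain. We then apply Lemma 1.

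**The sweep for $y+\varepsilon$.** Until one of the two sweeps stops, they make the same decisions, and the slack for $y+\varepsilon$ is smaller by $\varepsilon$. In particular, the sweep for $y+\varepsilon$ finds no earlier master.

If the sweep for $y$ stops in Step 1, then $C^+(\tau)>0$ and

$$\lambda(y+\varepsilon)=\tau+\varepsilon/C^+(\tau).\tag{4}$$

If it stops with master $k$, we claim that

$$\lambda(y+\varepsilon)\le\tau-\frac{\varepsilon}{c_k-C^-(\tau)}.\tag{5}$$

For $c_k=\infty$ the fraction is zero, and the claim is immediate. So let $c_k<\infty$.

Near $\tau$, the slack for $y+\varepsilon$ stays bounded away from zero, even if further activities are emptied at $\tau$. The activities scanned before $k$ at level $\tau$ do not become masters on a fixed interval below $\tau$.

Now let $j$ be either $k$ or an activity that is scanned after $k$ at level $\tau$ and stays full. Then $c_j\le c_k$, and at its scan the slack is at most $\omega_j(\tau)-\varepsilon$. Hence, for $t\le\tau$ near $\tau$, the slack minus $\omega_j(t)$ is at most

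$$(\tau-t)(c_k-C^-(\tau))-\varepsilon .$$

This expression must be nonnegative for $j$ to become the master at $t$, which proves (5).

**The sweep for $y-\varepsilon$.** Let $\nu\le\tau$ be the largest marginal cost among the activities above their lower bound. Let $G$ be the set of those that attain it.

Suppose that $j\in G$ is concave, and put $A=\sum_{i\ne j}p_i(x_i,\nu)$, where the profiles are the marginal costs. If $\nu<\tau$, then $A=0$ by (F3). If $\nu=\tau$, then either $j$ is the master or $\omega_j(\tau)=0=\sigma(\tau)$. In both cases $\beta_j>\tau$, $\sigma(\tau)=\omega_j(\tau)$, and nothing was emptied at level $\tau$. Thus only convex activities contribute to $A$, and $A=C^+(\tau)$. Applying (F1) slightly above $\tau$, we obtain in all cases

$$A\le c_j.\tag{6}$$

We claim that either $\lambda^-(y)>\nu$, or $\lambda^-(y)=\nu$ and the following statements hold.

- **(a)** If $j\in G$ is concave, then $(\lambda(y-\varepsilon)-\nu)(c_j-A)\ge\varepsilon$.
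- **(b)** If $G$ contains a linear activity, then $\lambda(y-\varepsilon)\ge\nu$.
- **(c)** If all activities in $G$ are convex, then $\lambda(y-\varepsilon)\ge\nu-\varepsilon/C^-(\nu)$.

While both run, the sweeps for $y$ and $y-\varepsilon$ make the same decisions until the former meets a *tie*. This is an activity $k$ that is scanned at level $\beta_k$ with $\sigma=d_k$.

Suppose that the first tie $k$ is not the master. Then $c_k\le C^-(\beta_k)$. By (F2) and the scanning order, no later activity is the master at this level, so $\tau<\beta_k$. Unless it has already stopped, the sweep for $y-\varepsilon$ empties $k$ and is left with slack $\varepsilon$. It therefore stops at a level of at least $\beta_k-\varepsilon/C^-(\beta_k)$. Hence $\lambda^-(y)\ge\beta_k>\nu$.

Now suppose that there is no tie, except possibly the master. There are two cases.

- If there is a master $k$ with $x_k>l_k$, then $k\in G$ and $\nu=\tau$. The sweep for $y-\varepsilon$ stops at the latest when it scans $k$ at level $\tau$.
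- Otherwise, consider the moment at which the sweep for $y$ stops. The sweep for $y-\varepsilon$, if still running, empties the master if there is one, and is left with slack $\varepsilon$. It empties nothing afterwards. Since $C$ is constant on $[\nu,\tau]$, its slack remains $\varepsilon$ down to level $\nu$.

In the second case, a linear activity in $G$ stops the sweep at level $\nu$ at the latest, so (b) holds in both cases. Statement (c) can only arise in the second case, where the slack falls at rate $C^-(\nu)$ below $\nu$.

For a concave $j\in G$ and $t$ slightly above $\nu$, the slack minus $\omega_j(t)$ equals $\varepsilon-(c_j-A)(t-\nu)$ in both cases. By (F1), the sweep stops before this becomes positive. Thus $\lambda^-(y)\ge\nu$, and (a) holds in case of equality. This proves the claim.

**Applying Lemma 1.** Add an activity $0$ with variable $x_0$ and profile $g_0(x_0)=\lambda(-x_0)$, and impose $x_0+\sum_ix_i=0$. Lemma 3 states exactly that $(-y,x)$ is a local minimum of this separable problem. At this point,

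$$\lambda(y+\varepsilon)=g_0^--\kappa_0^-\varepsilon,\qquad\lambda(y-\varepsilon)=g_0^++\kappa_0^+\varepsilon .$$

Condition (C0) follows from (F3), $g_0^-\le\tau$ and $g_0^+\ge\nu$.

For (C1), consider a concave activity $j\ne0$ above its lower bound. If $j\notin G$, the sum in (C1) is zero. If $j\in G$, then (6) and (a) give $p_0(\nu)\le c_j-A$, so the sum is at most $c_j$.

For activity $0$, condition (C1) is nontrivial only if $g_0^-=\tau$ and $\kappa_0^-<0$. By (5), the sweep then stopped in Step 1, so nothing was emptied at level $\tau$. The sum equals $C^+(\tau)$, which is $1/|\kappa_0^-|$ by (4).

For (C2), consider a concave activity $i\ne0$ below its upper bound. The sum is zero unless its marginal cost is $\tau$. In that case $i$ is the master or was emptied at level $\tau$. Hence there is a master $k$, and $c_k\le c_i<\infty$. Among the other activities of the subset, only the convex ones contribute to the sum:

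- All linear activities with marginal cost $\tau$ were scanned before $k$ and emptied.
- The full concave activities other than $k$ have marginal cost below $\tau$, because $\sigma(\tau)>0$.
- If $i\ne k$, then $x_k=l_k$ by (F2).

The convex activities contribute $C^-(\tau)$, and $q_0(\tau)\le c_k-C^-(\tau)$ by (5). So the sum is at most $c_k\le c_i$.

For activity $0$, condition (C2) is nontrivial only if $g_0^+=\nu$ and $\kappa_0^+<0$. By (a) and (b), all activities in $G$ are then convex. The sum equals $C^-(\nu)$, which is at most $1/|\kappa_0^+|$ by (c). ∎

### A.2 Proof of Lemma 4

We drop the index $j$.

*Part 1.* First split at the breakpoints of $W$, in a balanced way. Then treat $k=1,\dots,K$ in turn. On the current interval, $\zeta_{k-1}$ is a translation of $y$, so at most one split makes the decision on $k$ constant. After these splits, (3) is the maximum of $O(n^2)$ explicit functions with $O(n)$ pieces each. We compute this maximum and split at its breakpoints in a balanced way.

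*Part 2.* Each slope of an $E_{h,k}$ has the form $0$, $1/C'$ or $1/(C'-c_k)$, where $C'$ is one of the $O(n)$ slopes of $C$. A slope of $g$ is the sum of such a number and a slope of $W'$.

*Part 3.* We construct a list of polynomially many points that contains the leftmost peak of maximum width, if it exists. If it does not exist, then either there is no peak, or $g$ equals its supremum immediately to the right of the left end of $I$. In both cases the supremum is a limit at an end of $I$. So it suffices to evaluate $g$ at the listed points and at the ends, using Part 1.

Put the breakpoints of $W$ on the list and treat the intervals between them separately. We may then assume that $W'$ is affine on $I$, with slope $w$.

Let $Z_h$ consist of the breakpoints of the functions $E_{h,k}$, including the ends of the intervals on which they are finite, together with $\theta_{h+1}$ if $h<K$. Consider a stage $h$, a value $\zeta\in Z_h$, and a set $M\subseteq\{1,\dots,h\}$ with $|M|\le2$. Let $Y(h,\zeta,M)$ be the finite set of all $y\in I$ such that

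- $\zeta_h(y)=\zeta$,
- $\zeta_{k-1}(y)\ne\theta_k$ for all $k\le h$, and
- $y$ keeps every element of $M$.

We list the smallest and the largest element of each of these polynomially many sets.

*The list can be computed.* Apply the steps of (2) to $I$, discarding points that hit a threshold or fail to keep an element of $M$. After $k$ steps, the surviving points form open intervals. On each of them, $\zeta_k(y)$ is $y$ minus a constant offset.

There may be exponentially many such intervals, but their images have few endpoints. Step $k$ maps each old endpoint to one point and adds only $\theta_k$ and $\theta_k-d_k$. Hence there are at most $2k+2$ endpoints and $O(k^2)$ distinct images. For each image, we store only the smallest and the largest offset. These values can be updated from step to step. After $h$ steps, the images that contain $\zeta$ give the extreme elements of $Y(h,\zeta,M)$.

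*The list is sufficient.* Let $y^*$ be the leftmost peak of maximum width, at level $\mu$. Call $E_{h,k}(\zeta_h(y))+W'(y)$ a *term* of stage $h$. By (3), $g$ is the maximum of the terms that are available.

A term that is available and affine on both sides of $y^*$ cannot take the value $\mu$ there. Otherwise it would be constant, since $g\le\mu$, and there would be peaks of infinite width to the left of $y^*$.

It follows that there is a first stage $h$ with $\zeta_h(y^*)\in Z_h$. Moreover, on each side of $y^*$ where $g$ tends to $\mu$, it coincides locally with a term of stage at least $h$. Let $M$ consist of those second indices of these at most two terms that lie in $\{1,\dots,h\}$. Then $y^*\in Y:=Y(h,\zeta_h(y^*),M)$.

For every $y\in Y$ and all small $|\delta|$, we have $\zeta_h(y+\delta)=\zeta_h(y^*+\delta)$, and so all later decisions agree. The same terms are therefore available on the corresponding sides of $y$, with their values shifted by $w(y-y^*)$.

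Since $g\le\mu$, the point $y^*$ is the largest element of $Y$ if $w>0$, and the smallest if $w<0$. If $w=0$, then every $y\in Y$ is a peak that is at least as wide as $y^*$, so $y^*$ is the smallest element. ∎

### A.3 Proof of Lemma 5

All widths and all values of $p$, $q$ and $\eta$ refer to level $\mu$.

**The initial cap.** Start with $r=r(\mu)$. Taking limits in (S1) gives $g_j\le\mu$ on $I_j$.

If $r_j(t)$ is constant, then $g_j^+(r_j)>\mu$ by (S2). Otherwise, (S1) and (S2) force $g_j(r_j(t))=t$ on a strictly increasing piece. In both cases,

$$g_j^+(r_j)\ge\mu,\qquad r_j(t)=r_j+(t-\mu)p_j,\qquad p_j:=p_j(r_j)<\infty.\tag{7}$$

We claim that every $j$ with $v_j>L_j$ is a stable giver at $z^j$. Put $A=\sum_{i\ne j}p_i$.

If $A=0$, the corner does not depend on $t$, and (S3) applies. If $A>0$, then (S1) gives $g_j\le t$ on $(v_j-(t-\mu)A,\ v_j)$. Hence $g_j^-(v_j)\le\mu$. If equality holds and $\kappa_j^-<0$, then also $A\le1/|\kappa_j^-|$. Together with (7), this proves the claim.

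Suppose now that $\sigma=0$. Then every corner equals $r$, so (C0) and (C1) hold at $r$. An index $i$ with $\kappa_i^+<0$ has $g_i^+>\mu$ by (7). An index $j$ with $g_j^->\mu$ has $A=0$. There is at most one such $j$, since the slack is positive for $t>\mu$ and hence $p\neq0$. As this $j$ is a stable giver, (C2) holds, and $r$ is a local minimum.

From now on, let $\sigma>0$.

**Cuts.** An *obstacle* of $j$ is a point of one of the following types:

1. a point of $I_j$ with positive width;
2. the point $L_j$, if $v_j<L_j<r_j$ and $\eta_j(L_j)>0$;
3. the point $v_j$, if $v_j\ge L_j$ and either $\eta_j(v_j)=\infty$ or $\eta_j(v_j)>\sum_{i\ne j}q_i(r_i)$.

As long as there is an obstacle, choose an index $j$ that has one of maximum width. Then *cut* $j$ by lowering $r_j$ to its leftmost obstacle of that width.

This point exists. If $g_j=\mu$ on a maximal subinterval of $I_j$, then the left end of that subinterval is an obstacle of infinite width. Apart from such subintervals, there are only finitely many obstacles. Lemma 4 and an inspection of the left end of $I_j$ find the required point.

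A cut of type 3 makes $\sigma=0$ and ends the procedure. Cuts of types 1 and 2 leave $\sigma>0$ and create no new obstacles of these two types. Successive cuts of these types for the same index therefore have strictly decreasing widths. By Part 2 of Lemma 4, there are polynomially many cuts.

We use two observations.

- **(O1)** If a cut of type 1 or 2 is made at a point with $\eta<\infty$, then also $q<\infty$ there. Otherwise there would be obstacles of infinite width further to the left.
- **(O2)** Suppose that currently $\sigma>0$ and $v_j>L_j$. If no index other than $j$ has been cut, then $z^j$ is unchanged, so $j$ is a stable giver there. Otherwise, the current point $v_j$ lay in $I_j$ just before each cut of another index. Then $g_j^-(v_j)\le\mu$, with $\kappa_j^-(v_j)\ge0$ in case of equality.

**Case 1: the procedure ends with a cut of type 3 for the index $k$.** We verify the conditions of Lemma 1 at $z=z^k$, and evaluate all quantities there.

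We have $g_k^+=\mu$, and (C2) holds for $k$ by the definition of type 3.

Let $i\ne k$ be an index that was cut. If $\eta_i=\infty$, then $g_i^+=\mu$ and $\kappa_i^+=0$. Otherwise, $z_i$ has finite width by (O1). When $i$ was last cut, $z_k$ was an obstacle of type 1 or 2. Hence

$$q_i+\eta_i\ \ge\ q_k+\eta_k\ >\ \sum_jq_j .$$

Thus $\eta_i>\sum_{j\ne i}q_j\ge0$. This shows that $g_i^+=\mu$ and that (C2) holds for $i$.

Together with (7), we obtain $g_i^+\ge\mu$ for every $i$. For $j\ne k$ we have $g_j^-\le\mu$, with $\kappa_j^-\ge0$ in case of equality, because $g_j\le\mu$ on the last range of $j$. So (C0) and (C1) hold for $j\ne k$. They hold for $k$ by (O2).

Finally, let $i\neq k$ be an index that was not cut and has $\kappa_i^+<0$. By (7), $g_i^+>\mu$. Only $k$ can have a left limit above $\mu$, and then $k$ is a stable giver by (O2). Hence (C2) holds for $i$, and $z$ is a local minimum.

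**Case 2: no obstacle is left.** Then $\sigma>0$, and all $q_j:=q_j(r_j)$ are finite. We show that $r'(t)=r-(\mu-t)q$ is safe for $t$ slightly below $\mu$. Put $B_j=\sum_{i\ne j}q_i$, so that $v_j$ moves to $v_j(t)=v_j+(\mu-t)B_j$.

*Condition (S1).* All limits of $g_j$ inside $I_j$ are below $\mu$, so only the ends of a nonempty range matter. At the right end, the part on which $g_j>t$ is exactly the part that has been removed. If $g_j$ tends to $\mu$ at the left end, then this end is $v_j$ and $\eta_j(v_j)\le B_j$, since it is not an obstacle. The part on which $g_j>t$ then lies to the left of $v_j(t)$.

*Condition (S2).* If $q_j>0$, then $r_j'(t)$ lies on a strictly increasing piece, at value $t$. If $q_j=0$, then $g_j^+(r_j)\ge\mu>t$. This follows from (7) if $j$ was not cut, and from the positive width of the cut otherwise.

*Condition (S3).* Let $v_j(t)>L_j$, and suppose first that $B_j>0$. Then $g_j$ is affine around $v_j(t)$, with value at most $t$. All other indices have right limits of at least $t$, with equality exactly when $q_i>0$. If the value of $g_j$ is below $t$, then $j$ is a stable giver. Otherwise, the value equals $t$ for all $t$ slightly below $\mu$, so the slope is $-1/B_j$. Then (C1) holds with equality, and $\kappa_i^+=1/q_i\ge1/B_j$ for all $i\ne j$ with $q_i>0$. Again $j$ is a stable giver.

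Suppose now that $B_j=0$. Then the corner does not depend on $t$, and $g_i^+\ge\mu$ for all $i\ne j$. By (O2), it only remains to consider the situation in which another index was cut, $g_j^-(v_j)=\mu$, and $\kappa_j^-(v_j)\ge0$.

An index $i\ne j$ with $g_i^+=\mu$ that was not cut has $\kappa_i^+>0$ by (7). If $i\ne j$ was cut, then $v_j$ was an obstacle at that time. Since $q_i=0$, this gives $\eta_i(r_i)\ge q_j(v_j)$, that is, $\kappa_i^++\kappa_j^-\ge0$. Hence $j$ is a stable giver. ∎

## References

[1] H. Ackermann, H. Röglin, and B. Vöcking. On the impact of combinatorial structure on congestion games. *J. ACM*, 55(6), 2008.

[2] A. A. Ahmadi and J. Zhang. On the complexity of finding a local minimizer of a quadratic function over a polytope. *Math. Program.*, 195:783-792, 2022.

[3] L. Contesse. Une caractérisation complète des minima locaux en programmation quadratique. *Numer. Math.*, 34:315-332, 1980.

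[4] A. Del Pia and A. Khajavirad. Treewidth and the complexity of box-constrained quadratic programs. arXiv:2609.35595, 2026.

[5] J. Fearnley, P. W. Goldberg, A. Hollender, and R. Savani. The complexity of computing KKT solutions of quadratic programs. In *Proc. STOC*, 2024. arXiv:2311.13738.

[6] S. Fujishige. Lexicographically optimal base of a polymatroid with respect to a weight vector. *Math. Oper. Res.*, 5:186-196, 1980.

[7] S. Ieong, R. McGrew, E. Nudelman, Y. Shoham, and Q. Sun. Fast and compact: a simple class of congestion games. In *Proc. AAAI*, 2005.

[8] A. Majthay. Optimality conditions for quadratic programming. *Math. Program.*, 1:359-365, 1971.

[9] N. Megiddo. Combinatorial optimization with rational objective functions. *Math. Oper. Res.*, 4:414-424, 1979.

[10] J. J. Moré and S. A. Vavasis. On the solution of concave knapsack problems. *Math. Program.*, 49:397-411, 1990.

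[11] S. Sahni. Computationally related problems. *SIAM J. Comput.*, 3:262-279, 1974.

[12] M. H. H. Schoot Uiterkamp, M. E. T. Gerards, and J. L. Hurink. Quadratic nonseparable resource allocation problems with generalized bound constraints. arXiv:2007.06280, 2020.

[13] S. A. Vavasis. Local minima for indefinite quadratic knapsack problems. *Math. Program.*, 54:127-153, 1992.

[14] The computational landscape of constrained cubic regularization and quadratic programming. arXiv:2612.28880, 2026, Theorem 5.1.
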